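# Hidden Clusters via Nearest Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *hidden cluster* problem we are given $m$ points in $n$ dimensions, and want to keep as many dimensions as possible while the points fall into a constant number of clusters of given radius. Charikar, Guruswami, Kumar, Rajagopalan and Sahai gave approximation algorithms for the $L_\infty$ and $L_1$ versions, and a nearly matching hardness result for the first. We give short proofs of these three theorems. A single fact about assigning points to their nearest centers handles both norms. The analysis of the algorithms uses no linear programming, rounding theorem or imported tail bound. The $L_1$ algorithm also becomes deterministic and keeps the optimal number of dimensions.

## 1 Introduction

Documents on a few topics may form tight clusters when compared on the right words, and none when compared on the whole vocabulary. To recover the clusters, one has to decide which words to keep and which documents belong together, and each decision depends on the other. Charikar et al. [4] formalized this task as the hidden cluster problem.

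The result featured in their introduction is an algorithm for the $L_\infty$ norm together with a lower bound (Theorems 4 and 14 of [4]). Their most involved result is an algorithm for the $L_1$ norm (Theorem 11 of [4]). We prove all three.

**Our contributions.** The two algorithms in [4] are analyzed separately, in nine lemmas. The $L_1$ algorithm guesses a graph on the centers and a sample of dimensions for each edge. It orients this graph once for every point, assigns the point to a sink, and then solves and randomly rounds a linear program.

We send each point to its nearest center, in both norms. The main observation is that an assignment for $L_1$ can be found by running the $L_\infty$ rule on *virtual dimensions*, which are short sums of truncated distances. The graphs, orientations and sinks are then unnecessary. A greedy choice of dimensions replaces the linear program and its rounding. Three short lemmas remain, and they rest on the triangle inequality and the convexity bound

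$$2^a\le 1+a\qquad(0\le a\le 1).\tag{1}$$

In the lower bound, the pigeonhole principle replaces the case analysis of which points can be centers.

**Related work.** The closest work is [4] itself. We take from it the plan of guessing the centers and a few dimensions, the sampling distribution in Lemma 3, and the gadget in Section 4. Its authors relate their sampling to that of Kushilevitz, Ostrovsky and Rabani [8]. Locating a near center from few coordinates has since been studied by Herold et al. [7], who use similar sampling for $L_1$, and by White and Zhang [9], who use distance-preserving subsets of coordinates for $L_\infty$. Lemma 1 is an elementary fact of the latter kind, and we do not claim it as new in itself.

Once the assignment is fixed, choosing dimensions under $L_1$ is a min-max selection problem, for which Doerr [5] gives a deterministic algorithm based on linear programming. Our Lemma 4 adapts known greedy techniques. Young [10] showed how multiplicative weights can replace randomized rounding. The comparison with the final weights comes from the load balancing analysis of Aspnes et al. [1]. Bilò et al. [3] analyze greedy algorithms for matroids with several cost functions.

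For the parameterized complexity of feature selection, see [2, 6].

## 2 A framework for hidden cluster problems

Let $S$ be a set of $m$ points in a product of $n$ metric spaces, where $m,n\ge2$. Write $d_j(x,y)$ for the distance between the $j$th coordinates of $x$ and $y$. Each $d_j$ is a *pseudometric* on $S$: it obeys the metric axioms, except that distinct points may be at distance zero. For $K\subseteq\{1,\dots,n\}$, let

$$d^{\infty}_K(x,y)=\max_{j\in K}d_j(x,y),\qquad d^{1}_K(x,y)=\sum_{j\in K}d_j(x,y).$$

An empty maximum is $0$, and $\lg$ denotes the logarithm to base 2.

**Hidden cluster problems.** The number $\ell$ of clusters is a constant. A *solution* $(C,\sigma,K)$ consists of a set $C\subseteq S$ of $\ell$ centers, an assignment $\sigma:S\to C$, and a set $K$ of dimensions. Its *radius* is $\max_x d^\infty_K(x,\sigma(x))$ in the $L_\infty$ problem and $\max_x d^1_K(x,\sigma(x))$ in the $L_1$ problem. Given $r$, we seek a solution of radius at most $r$ with $|K|$ maximum. In the variant with *specified centers*, $C$ is part of the input.

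Throughout, $(C^*,\sigma^*,K^*)$ is an optimal solution and $k=|K^*|$. An $(\alpha,\beta)$-*approximation algorithm* outputs a solution with radius at most $\alpha r$ and $|K|\ge k/\beta$.

**Our results.** For $L_\infty$, we obtain the polynomial time $(3,1)$-approximation of [4] (Theorem 2). For $L_1$, we obtain a deterministic $(8\lg(2m),1)$-approximation in time $n^{O(\lg m)}$ (Theorem 5). This implies the result of [4], which is a randomized $(O(\lg m),1+\epsilon)$-approximation in time $n^{O(\lg m)}$.

Finally, we show that a $(2-\delta,n^{1-\delta})$-approximation for $L_\infty$ is NP-hard, and so is a $(3-\delta,n^{1-\delta})$-approximation with specified centers (Theorem 6). As in [4], this rests on the inapproximability of MAX CLIQUE, which is the only outside result we use.

## 3 Algorithms for hidden cluster problems

For a finite family $F$ of pseudometrics on $S$, write

$$F(x,y)=\max_{\rho\in F}\rho(x,y).$$

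This is again a pseudometric. Given centers $C$, let $\sigma_F(x)$ be a center $c\in C$ minimizing $F(x,c)$, with ties broken arbitrarily.

### 3.1 $L_\infty$ hidden cluster

**Intuition.** An $L_\infty$ distance is attained in a single dimension. So $\binom{\ell}{2}$ dimensions of $K^*$ display all the distances between the optimal centers. Two centers that both look close to a point in these dimensions must then be close to each other on all of $K^*$, and confusing them costs little.

**The algorithm.** We try every small family of dimensions, as in Figure 1.

> 1. For every set $C$ of $\ell$ centers and every $T\subseteq\{d_1,\dots,d_n\}$ with $|T|\le\binom{\ell}{2}$:
>
>    (a) Let $\sigma=\sigma_T$.
>
>    (b) Let $K=\{j: d_j(x,\sigma(x))\le 3r\text{ for all }x\}$.
>
> 2. Output a triple $(C,\sigma,K)$ from Step 1 with $|K|$ largest.

*Figure 1: The $L_\infty$ algorithm*

We state the lemma for arbitrary pseudometrics, since it will also serve for $L_1$.

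**Lemma 1** *For every set $C$ of $\ell$ centers and every finite family $F$ of pseudometrics, there is a subfamily $T\subseteq F$ with $|T|\le\binom{\ell}{2}$ such that*

$$F(\sigma_T(x),c)\le 2F(x,c)\qquad\text{for all }x\in S,\ c\in C.$$

*Proof.* If $F$ is empty, take $T$ empty. Otherwise, for each pair of centers, put into $T$ a member of $F$ in which the two are farthest apart. Then $F$ and $T$ give the same distances between centers, so

$$F(\sigma_T(x),c)=T(\sigma_T(x),c)\le T(x,\sigma_T(x))+T(x,c)\le 2T(x,c)\le 2F(x,c).\qquad\blacksquare$$

**Theorem 2** *The algorithm in Figure 1 is a $(3,1)$-approximation algorithm for $L_\infty$ hidden cluster. It runs in time $O\big(m^{\ell+1}n^{\binom{\ell}{2}+1}\big)$.*

*Proof.* Step 1(b) keeps the radius at most $3r$. Consider the iteration with $C=C^*$ and with $T$ given by Lemma 1 for $F=\{d_j:j\in K^*\}$. Taking $c=\sigma^*(x)$ in the lemma gives $d^\infty_{K^*}(\sigma(x),\sigma^*(x))\le 2r$. Hence $d^\infty_{K^*}(x,\sigma(x))\le3r$ for all $x$, and $K\supseteq K^*$. There are $O\big(m^\ell n^{\binom{\ell}{2}}\big)$ iterations, each taking $O(mn)$ time. ■

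### 3.2 $L_1$ hidden cluster

When $r=0$ the two problems coincide, so assume $r>0$. We make two changes to the previous algorithm. The family $T$ is drawn from a larger supply of pseudometrics, and the dimensions that survive Step 1(b) are thinned out greedily.

Let $t=12\lceil\lg m\rceil$. Given centers $C$, a *truncated dimension* is a function

$$(x,y)\mapsto\min\left\{1,\frac{d_j(x,y)}{d_j(c,c')}\right\},\qquad\text{where }c,c'\in C\text{ and }d_j(c,c')>0.$$

A *virtual dimension* is a sum of $t$ truncated dimensions, with repetitions allowed. Scaling, truncating and adding all preserve the triangle inequality, so virtual dimensions are pseudometrics. There are at most $(\ell^2n)^t$ of them. Figure 2 gives the algorithm.

> 1. For every set $C$ of $\ell$ centers and every family $T$ of at most $\binom{\ell}{2}$ virtual dimensions:
>
>    (a) Let $\sigma=\sigma_T$.
>
>    (b) Let $N=\{j: d_j(x,\sigma(x))\le 4r\text{ for all }x\}$. For $j\in N$, put $a_j(x)=d_j(x,\sigma(x))/(8r)$.
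>
>    (c) Start with weights $w(x)=1$. Until $N$ is exhausted, pick the unpicked $j\in N$ that minimizes $\sum_x w(x)a_j(x)$, and multiply each $w(x)$ by $1+a_j(x)$.
>
>    (d) Let $K$ be the longest prefix of the sequence of picks after which $\sum_x w(x)\le 2m$.
>
> 2. Output a triple $(C,\sigma,K)$ from Step 1 with $|K|$ largest.

*Figure 2: The $L_1$ algorithm*

We first show that two distant optimal centers stay far apart in some virtual dimension in which every optimal cluster is small. Randomness is used only to prove that this virtual dimension exists.

**Lemma 3** *Let $c,c'\in C^*$ satisfy $d^1_{K^*}(c,c')>3r$. Then some virtual dimension $v$ for $C^*$ has $v(c,c')=t$ and $v(x,\sigma^*(x))<t/2$ for all $x$.*

*Proof.* Let $D=d^1_{K^*}(c,c')$. Draw $j\in K^*$ with probability $d_j(c,c')/D$, and let $\rho$ be the truncated dimension defined by $j,c,c'$. Then $\rho(c,c')=1$, and for every $x$,

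$$\mathbf E\big[\rho(x,\sigma^*(x))\big]\le\sum_{j\in K^*}\frac{d_j(x,\sigma^*(x))}{D}\le\frac rD<\frac13.$$

Let $v$ be the sum of $t$ independent copies of $\rho$, so that $v(c,c')=t$. By (1), independence, and $(4/3)^{12}<2^5$,

$$\mathbf E\Big[\sum_x 2^{v(x,\sigma^*(x))}\Big]\le m\,(4/3)^t<2^{t/12}\,2^{5t/12}=2^{t/2}.$$

For some outcome the sum is below $2^{t/2}$, and then so is each of its terms. ■

Next we analyze the greedy steps.

**Lemma 4** *Every iteration of Step 1 produces a solution of radius at most $8r\lg(2m)$. If its assignment satisfies $d^1_{K^*}(x,\sigma(x))\le4r$ for all $x$, then $|K|\ge k$.*

*Proof.* By (1) and Step 1(d),

$$2^{\sum_{j\in K}a_j(x)}\le\prod_{j\in K}(1+a_j(x))\le 2m$$

for every $x$. This is the bound on the radius.

Under the stated hypothesis, $K^*\subseteq N$ and $\sum_{j\in K^*}a_j(x)\le1/2$ for all $x$. Let $j_1,\dots,j_k$ be the first $k$ picks, let $w_i$ be the weights after $i$ picks, and put $W=\sum_xw_k(x)$. List $K^*$ as $j_1^*,\dots,j_k^*$ so that $j_i^*=j_i$ whenever $j_i\in K^*$. Then $j_i^*$ is not among $j_1,\dots,j_{i-1}$, so it was available for the $i$th pick. Since the picks are greedy and the weights never decrease,

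$$
\begin{aligned}
W-m&=\sum_{i=1}^k\sum_x w_{i-1}(x)\,a_{j_i}(x)
\le\sum_{i=1}^k\sum_x w_{i-1}(x)\,a_{j_i^*}(x)\\
&\le\sum_x w_k(x)\sum_{j\in K^*}a_j(x)\le\frac W2 .
\end{aligned}
$$

Thus $W\le2m$, and $K$ contains the first $k$ picks. ■

**Theorem 5** *The algorithm in Figure 2 is a deterministic $(8\lg(2m),1)$-approximation algorithm for $L_1$ hidden cluster. It runs in time $n^{O(\lg m)}$.*

*Proof.* Let $F$ consist of the virtual dimensions $v$ for $C^*$ that have $v(x,\sigma^*(x))<t/2$ for all $x$. Consider the iteration with $C=C^*$ and with $T$ given by Lemma 1 for this $F$. For every $x$,

$$F(\sigma(x),\sigma^*(x))\le 2F(x,\sigma^*(x))<t.$$

By Lemma 3, centers more than $3r$ apart under $d^1_{K^*}$ are at least $t$ apart under $F$. Hence $d^1_{K^*}(\sigma(x),\sigma^*(x))\le3r$, and so $d^1_{K^*}(x,\sigma(x))\le4r$. Lemma 4 now gives both guarantees.

There are at most $m^\ell\big((\ell^2n)^t+1\big)^{\binom{\ell}{2}}=n^{O(\lg m)}$ iterations. Each takes polynomial time: for rational inputs, every weight is a product of at most $n$ rationals of polynomial length. ■

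**Remarks.** (i) Both algorithms work with specified centers. One omits the enumeration of $C$.

(ii) Suppose that $k$ is given and the radius is to be minimized. For $L_\infty$, the optimal radius is one of the numbers $d_j(x,y)$. For $L_1$, it lies between $\Delta$ and $n\Delta$ for one such number $\Delta$, so some value $2^i\Delta$ with $0\le i\le\lceil\lg n\rceil$ lies between the optimum and twice the optimum. In either case we try all these values of $r$ and keep the smallest that yields at least $k$ dimensions.

## 4 Hardness of hidden cluster problems

We use Zuckerman's derandomization [11] of a theorem of Håstad: *for every $\epsilon>0$, it is NP-hard to approximate the size $\omega(G)$ of a largest clique in an $n$-vertex graph $G$ within a factor of $n^{1-\epsilon}$.* With a gap this large we can afford to lose a factor of $\ell$, so we need not work out which centers a solution uses.

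**Theorem 6** *Fix $\ell\ge2$ and $0<\delta<1$. It is NP-hard to obtain a $(2-\delta,n^{1-\delta})$-approximation for $L_\infty$ hidden cluster. With specified centers, it is NP-hard to obtain a $(3-\delta,n^{1-\delta})$-approximation.*

*Proof.* Let $G$ be a graph on $\{1,\dots,n\}$. For each vertex $v$, create a point $x_v\in\mathbb R^n$ whose $u$th coordinate is $0$ if $u=v$, is $2$ if $u$ is adjacent to $v$, and is $4$ otherwise. Add $\ell$ constant vectors, with values $1$, $3$ and, if $\ell>2$, the values $7,8,\dots,\ell+4$. These are the centers in the specified variant. Set $r=1$.

Let $Q$ be a clique. On the dimensions in $Q$, the point $x_v$ has coordinates in $\{0,2\}$ if $v\in Q$, and in $\{2,4\}$ otherwise. It is therefore within distance $1$ of the all-$1$ or the all-$3$ vector. Taking the constant vectors as centers shows that $k\ge\omega(G)$.

Now take any solution $(C,\sigma,K)$ of radius less than $2$. If $u,v\in K$ are distinct and nonadjacent, then $d_u(x_u,x_v)=4$, so $\sigma(x_u)\ne\sigma(x_v)$. Thus $\sigma$ partitions $K$ into at most $\ell$ cliques.

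With specified centers, take any solution of radius less than $3$. For $v\in K$, the point $x_v$ has coordinate $0$ in dimension $v$, so it must be assigned to the all-$1$ vector. It then has no coordinate equal to $4$ in $K$. Thus $K$ is itself a clique.

In both cases, the approximation yields a clique of size at least $\omega(G)/(\ell n^{1-\delta})$. For large $n$ this is at least $\omega(G)/n^{1-\delta/2}$, and Zuckerman's theorem applies. ■

## 5 Further work

Our arguments leave two questions unanswered.

(i) **Polynomial time for $L_1$**: The enumeration of virtual dimensions is the only superpolynomial step in Figure 2. Can it be avoided?

(ii) **The radius for $L_\infty$**: When the centers are not specified, is there a polynomial time $(\alpha,1)$-approximation with $2\le\alpha<3$?
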